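# A short existence proof for a parametric variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Inoan and Kolumbán for a quasilinear variational inequality in $H_0^1(\Omega)$ with a supremum over a solution-dependent set of parameters. We use six of their ten hypotheses: the Carathéodory, linear growth and strict monotonicity conditions on the coefficients, compact values and weak upper semicontinuity of the parameter map, and a coercivity condition on the constraint set.

*Mathematics Subject Classification:* 47J20, 58E35.

*Key words and phrases:* parametric variational inequalities, Brouwer's theorem, almost everywhere convergence of gradients.

## 1. Introduction

Quasilinear variational inequalities are usually solved by the theory of pseudomonotone operators, which goes back to Leray and Lions [10] and Brézis [1]. Inequalities containing a supremum over parameters arise as optimality conditions when a maximum of integral functionals is minimized on a convex set. Inoan and Kolumbán [7, Theorem 8] proved an existence theorem in which the parameter set may depend on the unknown.

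Their proof combines four results: the Leray–Lions pseudomonotonicity theorem, the intersection lemma of Brézis, Nirenberg and Stampacchia, a minimax lemma on segments, and a semicontinuity theorem for marginal functions. The other natural approaches go through the abstract theory of set-valued pseudomonotone operators [2], or of bifunctions and set-valued maps of class $(S)_+$ [3], [4]. Each needs both an abstract existence theorem and a verification of the corresponding property. That verification usually begins with almost everywhere convergence of gradients. The first approach also needs convex values, and the second needs a coercivity estimate to reach strong convergence.

Here we stop at almost everywhere convergence, which turns out to be enough. One inequality, (4) below, gives this convergence and also the passage to the limit. Beyond textbook facts on $L^2$ and $H_0^1$, we quote only Brouwer's fixed point theorem. None of the four results above is used, and hypotheses (H4), (H5), (H9) and (H10) of [7] are not needed.

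The individual devices are classical. The sets $F(w)$ and the extraction of convergent parameters are as in [7], and the integrand $e_m$ comes from [10]. For Galerkin approximation and pointwise convergence of gradients without a coercivity estimate, see Landes [8], Landes and Mustonen [9], and Dal Maso and Murat [5]. Our fixed point map comes from the usual deduction of the Knaster–Kuratowski–Mazurkiewicz lemma from Brouwer's theorem (see [6]). The contribution of this note is the reduction of the parametric problem to the two parts of Lemma 1.

Section 2 states the problem and proves this lemma. Section 3 deduces the existence theorem.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set, $V=H_0^1(\Omega)$, and $K\subset V$ a nonempty closed convex set. Let $\Lambda$ be a metric space and let $P:V\to2^\Lambda$ have nonempty values. Given functions $a_0,\dots,a_n:\Lambda\times\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$, write $A=(a_1,\dots,a_n)$ and

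$$\langle w,\mathcal A(p,u)\rangle=\int_\Omega A(p,x,u,\nabla u)\cdot\nabla w\,dx+\int_\Omega a_0(p,x,u,\nabla u)\,w\,dx .$$

The problem is to find

$$u\in K\quad\text{such that}\quad \sup_{p\in P(u)}\langle w-u,\mathcal A(p,u)\rangle\ge0\quad\text{for all }w\in K. \tag{1}$$

We number the hypotheses as in [7]. The pointwise conditions hold for all $x$ outside a null set and all values of the other variables.

**(H1)** Each $a_j$ is measurable in $x$ and continuous in $(p,\eta,\xi)$.

**(H2)** There are $c>0$ and $0\le k\in L^2(\Omega)$ with $|a_j(p,x,\eta,\xi)|\le c\,(k(x)+|\eta|+|\xi|)$ for $j=0,\dots,n$.

**(H3)** $\big(A(p,x,\eta,\xi)-A(p,x,\eta,\tilde\xi)\big)\cdot(\xi-\tilde\xi)>0$ whenever $\xi\ne\tilde\xi$.

**(H6)** $P(u)$ is compact for every $u\in K$.

**(H7)** $P$ is upper semicontinuous when $V$ carries the weak topology.

**(H8)** There are a weakly compact set $B\subset V$ and a point $v_0\in K$ such that $\sup_{p\in P(u)}\langle v_0-u,\mathcal A(p,u)\rangle<0$ for all $u\in K\setminus B$.

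The four further hypotheses of [7], which we do not assume, are the bound $A\cdot\xi\ge c_1|\xi|^2-c_2$ (H4), convexity of $\{\mathcal A(p,u):p\in P(u)\}$ (H5), an asymptotic condition along convergent sequences of parameters (H9), and Lipschitz dependence on $p$ (H10).

By (H1) and (H2), there is a constant $C$ independent of $p$ and $u$ such that

$$\|a_j(p,\cdot,u,\nabla u)\|_{L^2}\le C(1+\|u\|_V),\qquad \|\mathcal A(p,u)\|_{V^*}\le C(1+\|u\|_V). \tag{2}$$

For $w\in K$ put

$$F(w)=\Big\{u\in K:\ \sup_{p\in P(u)}\langle w-u,\mathcal A(p,u)\rangle\ge0\Big\}.$$

Then $w\in F(w)$, and $u$ solves (1) exactly when it belongs to every $F(w)$.

We use three standard facts.

- The embedding $V\subset L^2(\Omega)$ is compact (Rellich's theorem).
- A convergent sequence in $L^r(\Omega)$, $r=1,2$, has a subsequence that converges a.e. and is dominated by a function in $L^r(\Omega)$.
- A bounded sequence in $L^2(\Omega)$ that converges a.e. converges weakly to the same limit (a consequence of Egorov's theorem).

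**Lemma 1.** *Assume* (H1)–(H3), (H6) *and* (H7). *Let $u,w,w_m\in K$ and $u_m\in F(w_m)$, with $u_m\rightharpoonup u$ weakly and $w_m\to w$ strongly in $V$.*

(a) *If $\nabla u_m\to\nabla u$ a.e., then $u\in F(w)$.*

(b) *If $w=u$, then $\nabla u_m\to\nabla u$ a.e. along a subsequence.*

*Proof.* In both parts we may pass to subsequences. Choose $p_m\in P(u_m)$ so that $f_m=\mathcal A(p_m,u_m)$ satisfies $\langle w_m-u_m,f_m\rangle\ge-1/m$. Since $(f_m)$ is bounded by (2) and $w_m\to w$, we have

$$\langle u_m-u,f_m\rangle\le\langle w-u,f_m\rangle+o(1). \tag{3}$$

By (H7), $\operatorname{dist}(p_m,P(u))\to0$, so by (H6) we may assume that $p_m\to p\in P(u)$. By Rellich's theorem we may also assume that $u_m\to u$ in $L^2$ and a.e., with a common majorant in $L^2$.

Write $A_m(\xi)=A(p_m,x,u_m(x),\xi)$ and $A_\infty(\xi)=A(p,x,u(x),\xi)$, suppressing $x$, and set

$$e_m=\big(A_m(\nabla u_m)-A_m(\nabla u)\big)\cdot\nabla(u_m-u).$$

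Then $e_m\ge0$ by (H3), and

$$\int_\Omega e_m=\langle u_m-u,f_m\rangle-\int_\Omega A_m(\nabla u)\cdot\nabla(u_m-u)-\int_\Omega a_0(p_m,x,u_m,\nabla u_m)(u_m-u).$$

Both integrals on the right tend to zero. In the first, $A_m(\nabla u)\to A_\infty(\nabla u)$ in $L^2$ by (H1), (H2) and dominated convergence, while $\nabla(u_m-u)\rightharpoonup0$. In the second, the first factor is bounded in $L^2$ by (2), while $u_m-u\to0$ in $L^2$. Hence (3) gives

$$0\le\int_\Omega e_m\le\langle w-u,f_m\rangle+o(1). \tag{4}$$

(a) By (H1), the functions $a_j(p_m,\cdot,u_m,\nabla u_m)$ converge a.e. to $a_j(p,\cdot,u,\nabla u)$. They are bounded in $L^2$, so they also converge weakly. Thus (4) yields $\langle w-u,\mathcal A(p,u)\rangle\ge0$. As $p\in P(u)$, we get $u\in F(w)$.

(b) For $w=u$, (4) says that $e_m\to0$ in $L^1$, so we may assume that $e_m\to0$ a.e. Fix a point $x$ at which $e_m(x)\to0$, $u_m(x)\to u(x)$, and (H1) and (H3) hold. Write

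$$\xi=\nabla u(x),\qquad \nabla u_m(x)=\xi+t_m\sigma_m,\qquad t_m\ge0,\quad|\sigma_m|=1 .$$

Suppose that $t_m\not\to0$. Along a subsequence we then have $t_m\ge\delta>0$ and $\sigma_m\to\sigma$, with $|\sigma|=1$. The function $t\mapsto A_m(\xi+t\sigma_m)\cdot\sigma_m$ is increasing by (H3), so along this subsequence

$$e_m(x)=t_m\big(A_m(\xi+t_m\sigma_m)-A_m(\xi)\big)\cdot\sigma_m\ \ge\ \delta\big(A_m(\xi+\delta\sigma_m)-A_m(\xi)\big)\cdot\sigma_m .$$

By (H1), the right-hand side tends to $\big(A_\infty(\xi+\delta\sigma)-A_\infty(\xi)\big)\cdot\delta\sigma$, which is positive by (H3). This contradicts $e_m(x)\to0$. Therefore $\nabla u_m(x)\to\nabla u(x)$. $\square$

## 3. The main result

We recall Brouwer's theorem: a continuous map of a nonempty compact convex subset of a finite-dimensional normed space into itself has a fixed point.

**Theorem 2.** *Under* (H1)–(H3) *and* (H6)–(H8), *problem* (1) *has a solution. In particular, it has a solution under hypotheses* (H1)–(H10) *of* [7].

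*Proof.* Since $V$ is separable, we can extend the point $v_0$ of (H8) to a sequence $v_0,v_1,\dots$ that is dense in $K$. Each $F(v_i)$ is norm closed. Indeed, a strongly convergent sequence in it has a subsequence whose gradients converge a.e., and Lemma 1(a) applies with $w_m=w=v_i$. Let $d_i(z)$ be the distance in $V$ from $z$ to the nonempty set $F(v_i)$.

For each $m\ge1$, the map

$$z\mapsto\frac{z+\sum_{i=0}^m d_i(z)\,v_i}{1+\sum_{i=0}^m d_i(z)}$$

sends $\operatorname{co}\{v_0,\dots,v_m\}\subset K$ continuously into itself. It therefore has a fixed point $u_m$, which satisfies $\sum_{i=0}^m d_i(u_m)(v_i-u_m)=0$. For any $p\in P(u_m)$ this gives

$$\sum_{i=0}^m d_i(u_m)\,\langle v_i-u_m,\mathcal A(p,u_m)\rangle=0 .$$

Every term with $d_i(u_m)>0$ is negative, because then $u_m\notin F(v_i)$. So all the distances in this sum vanish, and

$$u_m\in F(v_0)\cap\dots\cap F(v_m). \tag{5}$$

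By (H8), $u_m\in F(v_0)\subset B$, so $(u_m)$ is bounded. A subsequence converges weakly to some $u$, and $u\in K$ because $K$ is closed and convex.

For any $w\in K$, let $w_m$ be a point of $\{v_0,\dots,v_m\}$ nearest to $w$. Then $w_m\to w$ by density, and $u_m\in F(w_m)$ by (5). Taking first $w=u$, we obtain from Lemma 1(b) a further subsequence along which $\nabla u_m\to\nabla u$ a.e. Along that subsequence, Lemma 1(a) applies to every $w\in K$ and gives $u\in F(w)$. Hence $u$ solves (1). $\square$

*Remark 3.* In [7], the convexity hypothesis (H5) and the minimax lemma provide one parameter that serves both test functions $u$ and $w$. Here the two tests are made separately. The only information passed from the first to the second is that $\nabla u_m\to\nabla u$ a.e., which involves no parameter. The parameters can therefore be chosen afresh for each $w$.
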